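\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{Sum of Squares Decompositions and Counterexamples for Jointly Symmetric Biquadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Cui and Xu proved that a positive semi-definite (PSD) biquadratic form $P(x,y)$ is a sum of squares (SOS) if it is symmetric in $x\in\R^m$. We study how far this theorem extends when the permutations also act on $y$, through a real representation $Y$ of the symmetric group. For all $m,n\ge2$, we prove that every invariant PSD biquadratic form on $\R^m\times Y^n$ is SOS if and only if every irreducible constituent of $Y$ has a rectangular Young diagram. The theorem of Qi, Cui and Xu is the case of one row. We also settle the case $n=1$ for irreducible $Y$ whose diagram has two corners. There, PSD implies SOS for exactly four families: rectangles with one box removed, two-row diagrams of even size, two-column diagrams of even size, and L-shapes made of three equal rectangles with even sides. For every $m\ge3$, we give an explicit $m\times m$ PSD biquadratic form which is invariant under simultaneous permutations of $x$ and $y$ and is not SOS.

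\medskip
\noindent\textbf{Keywords.} Biquadratic forms, sum of squares, partial symmetry, Specht modules, Jucys--Murphy elements.
\end{abstract}

\section{Introduction}

Let $m\ge2$ and write $[m]=\{1,\dots,m\}$. Let $Y$ be a finite-dimensional Euclidean space. A \textbf{biquadratic form} on $\R^m\times Y$ is a polynomial
\begin{equation}\label{eq:F}
P(x,y)=\sum_{i,j=1}^m x_ix_j\ip{y}{F_{ij}y},
\end{equation}
where the $F_{ij}=F_{ji}$ are symmetric operators on $Y$. These operators are determined by $P$. The form is \textbf{PSD} if it takes no negative value, and \textbf{positive definite} if it is positive whenever $x\ne0$ and $y\neq0$. It is \textbf{SOS} if it is a sum of squares of bilinear forms.

Calder\'on \cite{Ca73} proved that PSD implies SOS when $m=2$, and Choi \cite{Ch75} found a counterexample with $m=\dim Y=3$. Symmetry can restore the implication. Xu, Cui and Qi \cite{XCQ25} proved it for forms which are symmetric in $x$ and, separately, in $y$. Qi, Cui and Xu \cite[Theorem 4.1]{QCX26} then showed that symmetry in $x$ alone is enough, whatever the dimension of $Y$. They asked which other symmetries give such a guarantee. Their paper also treats SOS ranks; see \cite{BDZ26} for recent progress on that side.

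In \cite{QCX26}, a permutation moves $x$ and leaves $y$ fixed. It is just as natural for it to move both. For example, the Hessian form $y^\top\nabla^2f(x)y$ of a symmetric quartic $f$ is invariant when $x$ and $y$ are permuted together. In this paper, we let the symmetric group $S_m$ act on $Y$ by an arbitrary orthogonal representation. We say that $Y$ has the \textbf{SOS property} if every invariant PSD biquadratic form on $\R^m\times Y$ is SOS. In this language, \cite{QCX26} says that any number of copies of the trivial representation has the SOS property.

We find all representations for which the same statement is true. For each $n\ge2$, the direct sum $Y^n$ has the SOS property if and only if all irreducible constituents of $Y$ have rectangular Young diagrams (Theorem~\ref{thm:main}). For a rectangle, three matrix inequalities decide positivity, in place of the two in \cite{QCX26}. For every other diagram, we construct a counterexample on two copies.

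A single copy behaves differently. A diagram with two corners has the form $\lambda=((b+d)^a,d^c)$, with $a$ rows of length $b+d$ and $c$ rows of length $d$. We prove that its irreducible representation has the SOS property if and only if
\begin{equation}\label{eq:cond}
\bigl[\,b=1,\text{ or }a=c\text{ and }b\text{ is even}\,\bigr]
\quad\text{and}\quad
\bigl[\,c=1,\text{ or }b=d\text{ and }c\text{ is even}\,\bigr]
\end{equation}
(Theorem~\ref{thm:one}). Thus $(4,4,2,2)$ has the property, while $(6,6,3,3)$ does not. For a single copy of a diagram with more corners, we obtain only a necessary condition. In addition, we give an elementary counterexample for $Y=\R^m$ and every $m\ge3$ (Theorem~\ref{thm:explicit}).

Apart from \cite{QCX26}, the closest result known to us is that of Debus, Goel, Kuhlmann and Riener \cite{DGKR24}. They found that, for symmetric quartics on the hyperplane $\sum x_i=0$, the equality of the PSD and SOS cones depends on the parity of $m$. The same parity appears in \eqref{eq:cond} for $\lambda=(m-1,1)$. The complex analogue of our question concerns covariant positive maps; see \cite{PJPY23} for a general framework and \cite{KMS19} for examples with symmetric groups. We use symmetry reduction of Gram matrices as in \cite{GP04}.

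\section{Jointly Symmetric Biquadratic Forms}

The group $S_m$ acts on $\R^m$ by permuting coordinates. For $I\subseteq[m]$, let $\Sym(I)$ be the group of permutations of $I$, and let $\1_I$ be the indicator vector of $I$. Put $\1=\1_{[m]}$ and $H=\1^\perp$. We always write
\[
x=u+t\1,\qquad u\in H,\quad t\in\R.
\]

\begin{Def}
Let $Y$ be a real orthogonal representation of $S_m$. A biquadratic form $P$ on $\R^m\times Y$ is \textbf{jointly symmetric} if $P(\sigma x,\sigma y)=P(x,y)$ for all $\sigma\in S_m$.
\end{Def}

The SOS property passes to subrepresentations, since a counterexample on a subrepresentation can be composed with the orthogonal projection onto it. Tensoring $Y$ with the sign character does not change the set of jointly symmetric forms.

\subsection{A Counterexample for Simultaneous Permutations}

Let $Y=\R^m$, and write $y=w+s\1$ with $w\in H$. Let $u\circ w$ be the entrywise product.

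\begin{Thm}\label{thm:explicit}
For every $m\ge3$, the jointly symmetric form
\[
P(x,y)=2\|u\circ w-tw\|^2+2\|u\circ w-su\|^2+\ip uw^2-\|u\circ w\|^2
\]
is PSD and is not SOS.
\end{Thm}

\begin{proof}
Put $z=u\circ w$. If $z=0$, then $P\ge0$. Otherwise, let $\kappa$ be the absolute value of the cosine of the angle between $u$ and $w$. The sum of the orthogonal projections onto $\R u$ and $\R w$ has norm $1+\kappa$. Hence
\[
\|z-tw\|^2+\|z-su\|^2\ge(1-\kappa)\|z\|^2 .
\]
Also $\ip uw^2=\kappa^2\|u\|^2\|w\|^2\ge\kappa^2\|z\|^2$. Thus $P\ge(1-\kappa)^2\|z\|^2\ge0$.

Suppose that $P=\|G\|^2$ for a bilinear map $G$. As $P(\1,\1)=0$, we have $G=tG_1(w)+sG_2(u)+G_3(u,w)$. Comparing coefficients of $t$ and $s$ gives, for all $u,w\in H$,
\begin{gather*}
\|G_1(w)\|^2=2\|w\|^2,\qquad \|G_2(u)\|^2=2\|u\|^2,\qquad \ip{G_1(w)}{G_2(u)}=0,\\
\ip{G_1(w)}{G_3(u,w)}=-2\ip zw,\qquad \ip{G_2(u)}{G_3(u,w)}=-2\ip zu,\\
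\|G_3(u,w)\|^2=3\|z\|^2+\ip uw^2.
\end{gather*}
Let $h_i=e_i-\1/m$ and $\gamma=1-2/m>0$. For $i\ne j$, take $u=h_i+h_j$ and $w=h_i-h_j$. Then $z=\gamma w$, $\ip uw=0$ and $\|w\|^2=2$. Polarizing the fifth identity in $u$ gives
\[
\ip{G_2(w)}{G_3(u,w)}+\ip{G_2(u)}{G_3(w,w)}=-8\gamma .
\]
The two terms have the same average over all $i\neq j$. Indeed, $\sum_ih_i=0$ implies
\[
\sum_{i,j}(h_i\otimes h_j-h_j\otimes h_i)\otimes(h_i-h_j)=0 .
\]
So each has average $-4\gamma$. The average of $\|G_3(u,w)+\gamma G_1(w)+\gamma G_2(w)\|^2$ is therefore $(6+4+4-8-8)\gamma^2<0$, a contradiction.
\end{proof}

\subsection{Gram Matrices and Moment Matrices}

Let $V=\R^m\otimes Y$. We write its elements as $v=(v_1,\dots,v_m)$ with $v_i\in Y$, and operators on $V$ as $m\times m$ block matrices. A \textbf{product vector} is a \emph{nonzero} vector $x\otimes y$.

A symmetric operator $M$ on $V$ is a \textbf{Gram matrix} of the form $\ip{x\otimes y}{M(x\otimes y)}$. A form is SOS exactly when it has a Gram matrix $M\succeq0$. By averaging, a jointly symmetric form has an invariant Gram matrix, that is, one commuting with $S_m$.

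The Gram matrices of the zero form are the symmetric operators with skew-symmetric blocks. We call them \textbf{null matrices}. A symmetric operator $W$ is orthogonal to all null matrices exactly when all its blocks are symmetric. We then call $W$ a \textbf{moment matrix}. If $W$ is invariant, it suffices to test it against invariant null matrices. For a moment matrix $W$, the number $\ell_W(P)=\tr(WM)$ is the same for all Gram matrices $M$ of $P$. If $W\succeq0$, then $\ell_W\ge0$ on SOS forms.

We use the following compactness fact. If $Z$ is PSD, and $P$ is positive at all zeros of $Z$ with $x,y\ne0$, then $P+NZ$ is positive definite for large $N$. It yields a real version of the range argument of \cite{Ho97,Te01}.

\begin{Lem}\label{lem:range}
Let $L\subseteq V$ be an invariant subspace, and let $W\succeq0$ be a moment matrix with range in $L$. Suppose that a jointly symmetric form $Q$ vanishes whenever $x\otimes y\in L$, and that $\ell_W(Q)<0$. Then, for small $\varepsilon>0$ and $N$ large depending on $\varepsilon$, the form
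\[
Q(x,y)+\varepsilon\|x\|^2\|y\|^2+N\operatorname{dist}(x\otimes y,L)^2
\]
is jointly symmetric, positive definite and not SOS.
\end{Lem}

\begin{proof}
Compactness gives positive definiteness. The value of $\ell_W$ on this form is $\ell_W(Q)+\varepsilon\tr W$, which is negative for small $\varepsilon$.
\end{proof}

\subsection{Specht Modules}

Let $S^\lambda$ be the real Specht module of a Young diagram $\lambda$ with $m$ boxes. The \textbf{content} of a box is its column index minus its row index. A \textbf{corner} is a removable box. Distinct corners have distinct contents, and the rectangles are the diagrams with one corner. We recall four facts. For (R1)--(R3), see \cite{Fu97,OV96}. For (R4), a case of the Littlewood--Richardson rule, see \cite{Ok98}.

\begin{itemize}
\item[(R1)] The $S^\lambda$ are the irreducible real representations of $S_m$, and they are absolutely irreducible. Tensoring with the sign transposes $\lambda$. Restriction to $S_{m-1}$, and induction to $S_{m+1}$, give the multiplicity-free sums over all ways to remove, and to add, one box.

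\item[(R2)] $S^\lambda$ has an orthonormal basis $e_T$ indexed by standard tableaux. The Jucys--Murphy element $X_k=\sum_{j<k}(jk)$ multiplies $e_T$ by the content $c_T(k)$ of the box containing $k$. These contents determine $T$. With $r=c_T(k+1)-c_T(k)$,
\[
(k,k+1)\,e_T=r^{-1}e_T+\sqrt{1-r^{-2}}\;e_{T'},
\]
where $T'$ is $T$ with $k$ and $k+1$ exchanged. The second coefficient is nonzero exactly when $T'$ is standard.

\item[(R3)] $S^\lambda$ has a nonzero vector fixed by the row group of a tableau. It has no nonzero vector fixed by $\Sym(I)$ if $|I|>\lambda_1$.

\item[(R4)] Let $m=2ak$. The restriction of $S^\nu$ to $S_{m/2}\times S_{m/2}$ contains $S^{(k^a)}\otimes S^{(k^a)}$ if and only if $\nu$ has at most $2a$ rows and $\nu_i+\nu_{2a+1-i}=2k$ for all $i\in[a]$. The multiplicity is then one.
\end{itemize}

The following is a consequence of (R2).

\begin{itemize}
\item[(R5)] The $S^\mu$-isotypic part of $S^\nu$ under $S_{|\mu|}$ is zero unless $\mu\subseteq\nu$. If $\nu\setminus\mu$ is a translate of a diagram $\theta$, this part is $S^\mu\otimes S^\theta$ under $S_{|\mu|}\times S_{|\theta|}$.
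\end{itemize}

Now let $Y=S^\lambda$. Put $J_i=\sum_{j\ne i}(ij)$. This element is conjugate to $X_m$, so its eigenvalues on $Y$ are the contents of the corners. Define symmetric invariant operators on $V$ by
\[
(\cJ v)_i=J_iv_i,\qquad (\cT v)_i=\sum_{j\ne i}(ij)v_j .
\]
The matrix of transpositions $\cT$ and its relation to contents go back to Biane \cite{Bi98}.

\begin{Lem}\label{lem:spec}
The space $V$ is an orthogonal sum of irreducible summands, one for each way to remove a box from $\lambda$ and then add a box. If these boxes have contents $\zeta$ and $\alpha$ and the result is $\nu$, then the summand is isomorphic to $S^\nu$, and $\cJ=\zeta$, $\cT=\alpha$ on it.
\end{Lem}

\begin{proof}
The representation $V$ is induced from the restriction of $Y$ to $S_{m-1}$. The $\zeta$-eigenspace of $\cJ$ is induced from the $\zeta$-eigenspace of $J_m$. So (R1) gives the decomposition. The sum $\Omega$ of all transpositions acts on $S^\nu$ as the sum $c(\nu)$ of all contents. On $V$, we have $(\Omega v)_i=(c(\lambda)-J_i)v_i+(\cT v)_i$. Hence $\cT=c(\nu)-c(\lambda)+\zeta=\alpha$ on the summand.
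\end{proof}

\begin{Lem}\label{lem:rows}
If $\lambda_1=\lambda_2$, then the $\lambda_1$-eigenspace of $\cT$ contains a product vector.
\end{Lem}

\begin{proof}
Let $y\ne0$ be fixed by the row group of a tableau whose first two rows are $I$ and $I'$. For $i\notin I$, the vector $y+\sum_{j\in I}(ij)y$ is fixed by $\Sym(I\cup\{i\})$. It vanishes by (R3). Hence $\cT(\1_I\otimes y)=\lambda_1\1_I\otimes y-\1\otimes y$, and likewise for $I'$. Take $(\1_I-\1_{I'})\otimes y$.
\end{proof}

\begin{Lem}\label{lem:support}
Let $I$ be a final segment of $[m]$, and fix a corner of $\lambda$, of content $\zeta$. Suppose that $y$ is orthogonal to the $\zeta$-eigenspace of $J_i$ for every $i\in I$. Then $y$ is a combination of vectors $e_T$ for which no element of $I$ lies weakly north-west of this corner.
\end{Lem}

\begin{proof}
Let $E_i$ be the projection onto the $\zeta$-eigenspace of $J_i$, and let $K=\bigcap_{i\in I}\ker E_i$. This space is stable under $\Sym(I)\times\Sym([m]\setminus I)$. For $i\ne j$, the element $J_j-(ij)$ commutes with $J_i$, so
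\[
E_iJ_j=(J_j-(ij))E_i+(ij)E_j .
\]
Thus $K$ is stable under $J_j$ for $j\in I$. It is therefore stable under all $X_k$, and is spanned by some of the $e_T$.

Suppose that one of these tableaux has an entry $k\in I$ in the corner, and choose $k$ maximal. Since $J_m=X_m$, we have $k<m$. Exchanging $k$ and $k+1$ gives a standard tableau $T'$, and $e_{T'}\in K$ by (R2). This contradicts maximality. So the entry in the corner is not in $I$, and neither is any smaller entry.
\end{proof}

\section{The SOS Property for Rectangular Diagrams}

Let $\lambda=(b^a)$ have $a$ rows and $b$ columns. By Lemma~\ref{lem:spec},
\begin{equation}\label{eq:rect}
\R^m\otimes S^\lambda=V_0\oplus V_+\oplus V_-,
\end{equation}
where $\cT$ acts as $b-a$, $b$ and $-a$, respectively. Here $V_0=\1\otimes S^\lambda$. The summand $V_+$ is nonzero exactly when $a\ge2$, and has diagram $\lambda^+=(b+1,b^{a-2},b-1)$. The summand $V_-$ is nonzero exactly when $b\ge2$, and has diagram $\lambda^-=(b^{a-1},b-1,1)$.

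\emph{Each nonzero summand in \eqref{eq:rect} contains a product vector.} For $V_0$ this is clear. For $V_+$ it is Lemma~\ref{lem:rows}. For $V_-$, tensor with the sign, which transposes $\lambda$ and negates $\cT$.

\begin{Thm}\label{thm:rect}
Let $\lambda=(b^a)$ and $n\ge1$. Every jointly symmetric form $P$ on $\R^m\times(S^\lambda\otimes\R^n)$ has coefficients
\[
F_{ii}=\mathrm{Id}\otimes D,\qquad F_{ij}=\mathrm{Id}\otimes A+(ij)\otimes C\quad(i\ne j),
\]
for symmetric $n\times n$ matrices $D,A,C$. Put
\[
Q_0=D+(m-1)A+(b-a)C,\qquad Q_+=D-A+bC,\qquad Q_-=D-A-aC .
\]
Then $P$ is PSD if and only if $Q_\epsilon\succeq0$ for each $\epsilon\in\{0,+,-\}$ with $V_\epsilon\ne0$. In this case, $P$ is a sum of $\sum_\epsilon\dim V_\epsilon\cdot\rank Q_\epsilon$ squares of bilinear forms.
\end{Thm}

\begin{proof}
The operator $F_{ii}$ commutes with the stabilizer of $i$, under which $S^\lambda$ is irreducible. The operator $F_{ij}$ commutes with the stabilizer $S_{m-2}\times S_2$ of $\{i,j\}$. Under this group, $S^\lambda$ has at most two constituents. They correspond to removing a horizontal or a vertical domino, and $(ij)$ acts on them as $1$ and $-1$. Schur's lemma gives the stated coefficients. By invariance, the same $D,A,C$ serve for all indices.

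Let $\Pi_\epsilon$ be the projection onto $V_\epsilon$. The Gram matrix $(F_{ij})$ of $P$ equals $\sum_\epsilon\Pi_\epsilon\otimes Q_\epsilon$. If the inequalities hold, this matrix is positive semi-definite of the stated rank. Conversely, let $x\otimes y$ be a product vector in $V_\epsilon$. Then $P(x,y\otimes z)=\|x\|^2\|y\|^2z^\top Q_\epsilon z$ for all $z\in\R^n$. So $Q_\epsilon\succeq0$ if $P$ is PSD.
\end{proof}

\begin{remark}
For $a=1$ we may take $C=0$. Theorem~\ref{thm:rect} then gives the criterion, the rank bound and the SOS theorem of \cite[Theorems 2.3, 2.7 and 4.1]{QCX26}.
\end{remark}

\begin{Thm}\label{thm:sum}
If all irreducible constituents of $Y$ have rectangular diagrams, then $Y$ has the SOS property.
\end{Thm}

\begin{proof}
Consider rectangles $(b^a)$ and $(d^c)$ of size $m$ with $a<c$. Their set differences are rectangles of sizes $a\times(b-d)$ and $(c-a)\times d$. A coefficient $F_{ii}$ or $F_{ij}$ can connect the two isotypic parts only if the two Specht modules share a constituent under $S_{m-1}$ or $S_{m-2}\times S_2$. This requires the two differences to be single boxes, or dominoes of the same orientation. Then $b=2d$ and $m=2ad\in\{2,4\}$.

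For all other $m$, a jointly symmetric form is thus the sum of its restrictions to the isotypic parts, and Theorem~\ref{thm:rect} applies. For $m=2$, we use Calder\'on's theorem. For $m=4$, the normal Klein four-group acts trivially on $S^{(4)}$, $S^{(2,2)}$ and $S^{(1^4)}$, while $\R^4$ is the sum of its four characters. In the corresponding coordinates $\xi_k$, a jointly symmetric form is $\sum_k\xi_k^2q_k(y)$. If it is PSD, then each quadratic form $q_k$ is PSD, and the form is SOS.
\end{proof}

\section{Diagrams with Two Corners}

In this section, $Y=S^\lambda$ with $\lambda=((b+d)^a,d^c)$ and $a,b,c,d\ge1$. Thus $m=ab+ad+cd$. The corners and the addable boxes have contents
\[
\zeta_1=b+d-a,\quad \zeta_2=d-a-c,\qquad\text{and}\qquad
\alpha_0=b+d,\quad\alpha_1=d-a,\quad\alpha_2=-a-c .
\]
Let $V_{pq}$ be the subspace where $\cJ=\zeta_p$ and $\cT=\alpha_q$, and let $\Pi_{pq}$ be the projection onto it. By Lemma~\ref{lem:spec}, the nonzero $V_{pq}$ are irreducible, pairwise non-isomorphic, and not isomorphic to $Y$. The rest of $V$ consists of two copies of $Y$, on which $\cT=\cJ$. One copy is the image of $\Psi y=\1\otimes y$. Its orthogonal complement in these two copies is the image of an equivariant isometry $\Phi:Y\to H\otimes Y$.

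Tensoring with the sign replaces $(a,b,c,d)$ by $(d,c,b,a)$ and $V_{pq}$ by $V_{3-p,2-q}$. It exchanges the two brackets in \eqref{eq:cond}.

\subsection{The Invariant Null Matrix}

Let $\Delta=\cT(\cT-\cJ)-m\Pi_H$, where $\Pi_H$ is the projection onto $H\otimes Y$. Then $\Delta\Psi=0$ and $\Delta\Phi=-m\Phi$. On $V_{pq}$, the eigenvalue of $\Delta$ is $\alpha_q(\alpha_q-\zeta_p)-m$, as follows.
\[
\begin{array}{c|cccccc}
 &V_{10}&V_{11}&V_{12}&V_{20}&V_{21}&V_{22}\\ \hline
\text{nonzero iff}&a\ge2&b\ge2&\text{always}&\text{always}&c\ge2&d\ge2\\
\Delta&-cd&-d(a+b+c)&c(a+b+c)&b(b+c+d)&-a(b+c+d)&-ab
\end{array}
\]

\begin{Lem}\label{lem:null}
The invariant null matrices are exactly the multiples of $\Delta$. In particular, $V_{12}\oplus V_{20}$ contains no product vector.
\end{Lem}

\begin{proof}
Let $v=x\otimes y$ with $\|y\|=1$. The two $3$-cycles $\sigma$ on $\{i,j,l\}$ are mutually inverse, so they give the same value $\kappa_{ijl}=\ip y{\sigma y}$. Expanding, we obtain
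\begin{align*}
\|\cT v\|^2&=(m-1)\|x\|^2+\sum_{i\ne j}x_ix_j\sum_{l\ne i,j}\kappa_{ijl},\\
\ip{\cT v}{\cJ v}&=\sum_{i\ne j}x_ix_j\Bigl(1+\sum_{l\ne i,j}\kappa_{ijl}\Bigr).
\end{align*}
The difference is $m\|x\|^2-(\sum_ix_i)^2=m\|u\|^2$. Hence $\Delta$ is a null matrix.

An invariant null matrix has zero diagonal blocks. It is determined by its $(m-1,m)$ block, which is skew-symmetric and commutes with $S_{m-2}$. Under $S_{m-2}$, the constituent of $Y$ obtained by removing both corners has multiplicity two, and all others have multiplicity one. So these blocks lie in a one-dimensional space. The last assertion holds because $\Delta$ is positive definite on $V_{12}\oplus V_{20}$.
\end{proof}

\subsection{Counterexamples on Two Copies}

\begin{Thm}\label{thm:two}
If $\lambda$ has two corners, then $S^\lambda\oplus S^\lambda$ does not have the SOS property.
\end{Thm}

\begin{proof}
Choose positive multiples $W'$ of $\Pi_{12}$ and $W''$ of $\Pi_{20}$ such that $\tr(W'\Delta)=\tr(W''\Delta)=\frac m2\dim Y$. On $V\oplus V=\R^m\otimes(Y\oplus Y)$, put
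\[
W=\begin{pmatrix}W'+W''+\Phi\Phi^\top&W''-W'\\ W''-W'&W'+W''+(\Phi+\Psi)(\Phi+\Psi)^\top\end{pmatrix}\succeq0 .
\]
Each of the four entries is symmetric, invariant and orthogonal to $\Delta$. By Lemma~\ref{lem:null}, each is a moment matrix, and hence so is $W$. The range of $W$ lies in $L=L_1\oplus L_2$, where
\[
L_1=V_{12}\oplus V_{20}\oplus\Phi Y,\qquad L_2=V_{12}\oplus V_{20}\oplus(\Phi+\Psi)Y .
\]

Suppose that $x\otimes y\in L_1$ and $x\otimes y'\in L_2$, with $y\ne0$. Since $L_1\subseteq H\otimes Y$, we have $x\in H$. Then $x\otimes y'$ lies in $L_2\cap(H\otimes Y)=V_{12}\oplus V_{20}$, so it is zero by Lemma~\ref{lem:null}. Therefore the form
\[
Q(x,(y,y'))=2\ip{\Pi_{12}(x\otimes y)}{x\otimes y'}
\]
vanishes whenever $x\otimes(y,y')\in L$. But $\ell_W(Q)=-2\tr W'<0$. Lemma~\ref{lem:range} gives the counterexample.
\end{proof}

\subsection{Product Vectors in Pairs of Summands}

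For one copy, the answer depends on which pairs of summands contain product vectors.

\begin{Lem}\label{lem:easy}
(i) If $V'$ is one of $V_{10},V_{21},V_{22}$ and is nonzero, then $V_{20}\oplus V'$ contains a product vector.

(ii) There is a product vector $u\otimes y\in V_{20}\oplus\Phi Y$ with $\Phi^\top(u\otimes y)=\beta y$ for some $\beta\ne0$.
\end{Lem}

\begin{proof}
The case $V'=V_{10}$ is Lemma~\ref{lem:rows}. For the others, let $\mu=((b+d)^a)$ and $\theta=(d^c)$, and let $I$ consist of the last $cd$ indices. By (R5), $Y$ contains $S^\mu\otimes S^\theta$ exactly once. Choose a product vector $x\otimes y'$ in one summand of the decomposition \eqref{eq:rect} of $\R^I\otimes S^\theta$. Let $\theta'\in\{\theta,\theta^+,\theta^-\}$ be its diagram. Extend $x$ by zero, and put $y=y''\otimes y'$ with $0\ne y''\in S^\mu$. Then $x\otimes y$ lies in a copy of $S^\mu\otimes S^{\theta'}$ inside $V$.

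The diagrams of the $V_{1q}$ do not contain $\mu$. Removing $\mu$ from the diagrams of $Y$, $V_{21}$ and $V_{22}$ leaves $\theta$, $\theta^+$ and $\theta^-$, respectively. By (R5), the choices $\theta'=\theta^+$ and $\theta'=\theta^-$ prove (i).

The choice $\theta'=\theta$, $x=\1_I$ gives a product vector $u\otimes y\in V_{20}\oplus\Phi Y$. The map $y\mapsto\Phi^\top(u\otimes y)$ commutes with $\Sym([m]\setminus I)\times\Sym(I)$. So it is a scalar $\beta$ on $S^\mu\otimes S^\theta$. By Lemma~\ref{lem:null}, $\beta\ne0$.
\end{proof}

The remaining pair is the source of the arithmetic in \eqref{eq:cond}.

\begin{Lem}\label{lem:hard}
Let $b\ge2$. Then $V_{20}\oplus V_{11}$ contains a product vector if and only if $a=c$ and $b$ is even.
\end{Lem}

\begin{proof}
Suppose that $a=c$ and $b$ is even, and put $k=d+b/2$. Split $[m]$ into halves $I$ and $I'$, and let $x=\1_I-\1_{I'}\in H$. By (R4), $Y$ contains exactly one copy $Y_0$ of $S^{(k^a)}\otimes S^{(k^a)}$, while $V_{10},V_{12},V_{21},V_{22}$ contain none. So $x\otimes Y_0\subseteq V_{20}\oplus V_{11}\oplus\Phi Y$. The map $y\mapsto\Phi^\top(x\otimes y)$ is a scalar on $Y_0$. A permutation exchanging $I$ and $I'$ preserves $Y_0$ and negates $x$, so this scalar is zero. Thus $x\otimes Y_0\subseteq V_{20}\oplus V_{11}$.

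Conversely, let $v=x\otimes y$ be a product vector in $V_{20}\oplus V_{11}$. Put $\eta_i=J_iy$. Both $v$ and $\cJ v$ lie in $H\otimes Y$, so
\begin{equation}\label{eq:sums}
\sum_ix_i=0,\qquad\sum_ix_i\eta_i=0 .
\end{equation}
Let $\gamma=(a+b)/(b+c)$ and $\delta=\alpha_0+\gamma\zeta_2=\alpha_1+\gamma\zeta_1$. Then $(\cT+\gamma\cJ)v=\delta v$, that is,
\begin{equation}\label{eq:eigen}
G_iy=\delta x_iy,\qquad\text{where }\ G_i=\sum_{l\ne i}f_{il}\,(il),\quad f_{il}=x_l+\gamma x_i .
\end{equation}

\textbf{Step 1: a relation among any three $\eta_i$.}
Fix $i\ne j$. Disjoint transpositions commute, and $(il)(jl)=(ij)(il)=(jl)(ij)$. Hence
\[
[G_i,G_j]=(ij)\sum_{l\ne i,j}\bigl(f_{il}f_{jl}-f_{ij}f_{jl}-f_{il}f_{ji}\bigr)\bigl((il)-(jl)\bigr).
\]
The coefficient in this sum is $g(x_l)$, where
\[
g(\xi)=\xi^2-(x_i+x_j)\xi-\gamma(x_i^2+x_j^2)-\gamma^2x_ix_j .
\]
By \eqref{eq:eigen}, the commutator annihilates $y$. Since $g(x_i)=g(x_j)$, we get
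\[
\sum_{l\ne i}g(x_l)(il)y=\sum_{l\ne j}g(x_l)(jl)y .
\]
Put $z_i=\sum_{l\ne i}x_l^2(il)y-\delta x_i^2y$. Substituting $\sum_{l\ne i}x_l(il)y=x_i(\delta y-\gamma\eta_i)$ gives
\[
z_i-z_j=\gamma x_j\bigl(x_j+(\gamma-1)x_i\bigr)\eta_i-\gamma x_i\bigl(x_i+(\gamma-1)x_j\bigr)\eta_j .
\]
Sum this cyclically over three distinct indices $i,j,l$, and divide by $\gamma$. The result is
\begin{equation}\label{eq:triple}
\sum_{\text{cyclic}}(x_j-x_l)\bigl(x_j+x_l+(\gamma-1)x_i\bigr)\eta_i=0 .
\end{equation}
The three coefficients add up to zero.

Since $J_i$ has only the eigenvalues $\zeta_1,\zeta_2$, all the $\eta_i$ lie on the sphere with centre $\frac12(\zeta_1+\zeta_2)y$ and radius $\frac12(\zeta_1-\zeta_2)\|y\|$. Any two or three distinct points of a sphere are affinely independent. So the coefficient of $\eta_i$ in \eqref{eq:triple} vanishes whenever $\eta_i\notin\{\eta_j,\eta_l\}$.

Partition $[m]$ into \emph{classes} according to the value of $\eta_i$. Any two different values of $x$ outside the class of $i$ add up to $(1-\gamma)x_i$. In particular, $x$ takes at most two values outside any one class.

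\textbf{Step 2: there are at least three classes.}
Let $C$ be a class with value $\eta$. The vector $\eta-\zeta_2y$ lies in the $\zeta_1$-eigenspace of $J_i$ for every $i\in C$. If it is nonzero, then Lemma~\ref{lem:support} for the lower corner gives $|C|\le ab$, after relabelling the indices. In the same way, $\eta\ne\zeta_1y$ implies $|C|\le cd$. So there cannot be just one class. If there are two, we can name their values $\eta,\eta'$ so that $\eta\ne\zeta_2y$ and $\eta'\ne\zeta_1y$. Then $m\le ab+cd$, which is false.

\textbf{Step 3: $x$ takes exactly two values.}
By \eqref{eq:sums}, it takes at least two. Suppose that it takes at least three. By Step 1, each class then carries a value of $x$ which occurs in no other class. By Steps 1 and 2, there are exactly three classes, and $x$ is constant on each. Now \eqref{eq:sums} is a nontrivial affine dependence among three distinct points of a sphere, which is impossible.

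\textbf{Step 4: conclusion.}
Let $x$ equal $\xi$ on $I$ and $\xi'\ne\xi$ on the complement. The central element $\frac1m\sum_iJ_i$ acts on $Y$ as the scalar $\bar\zeta=\tr J_1/\dim Y$. This lies strictly between $\zeta_2$ and $\zeta_1$. We have $\sum_i(\eta_i-\bar\zeta y)=0$ and, by \eqref{eq:sums}, $\sum_ix_i(\eta_i-\bar\zeta y)=0$. So the average of $\eta_i$ over $I$ is $\bar\zeta y$. As $\bar\zeta$ is not an eigenvalue of $J_i$, there are $i,j\in I$ with $\eta_i\ne\eta_j$. For $l\notin I$, relation \eqref{eq:triple} reads
\[
(\xi-\xi')(\xi'+\gamma\xi)(\eta_i-\eta_j)=0 .
\]
Hence $\xi'=-\gamma\xi$. By symmetry, $\xi=-\gamma\xi'$. Since $\gamma>0$, we get $\gamma=1$, that is, $a=c$, and $\xi'=-\xi\neq0$.

For $i\in I$, equation \eqref{eq:eigen} now says that $\sum_{l\in I\setminus\{i\}}(il)y=\frac\delta2y$. This operator is conjugate to $X_{|I|}$, whose eigenvalues are integers. So $\delta=b+2d-2a$ is even, and hence so is $b$.
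\end{proof}

\subsection{The Classification for One Copy}

\begin{Thm}\label{thm:one}
Let $\lambda$ have exactly two corners. Then $S^\lambda$ has the SOS property if and only if $\lambda$ is one of the following:
\begin{enumerate}
\item a rectangle with its corner removed;
\item a diagram with two rows, with $m$ even;
\item a diagram with two columns, with $m$ even;
\item $((2b)^a,b^a)$ with $a$ and $b$ even.
\end{enumerate}
\end{Thm}

\begin{proof}
The four families are the four ways to satisfy \eqref{eq:cond}.

Suppose that \eqref{eq:cond} fails. After tensoring with the sign if necessary, its first bracket fails. Then $V_{11}\ne0$, and $L=V_{20}\oplus V_{11}$ contains no product vector by Lemma~\ref{lem:hard}. The eigenvalues of $\Delta$ on these two summands have opposite signs. So some positive combination $W$ of $\Pi_{20}$ and $\Pi_{11}$ is orthogonal to $\Delta$, and is a moment matrix by Lemma~\ref{lem:null}. Apply Lemma~\ref{lem:range} with $Q=-\|x\|^2\|y\|^2$.

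Suppose that \eqref{eq:cond} holds, and let $P$ be jointly symmetric and PSD. Applying Schur's lemma to an invariant Gram matrix, we may write, with $v=x\otimes y$,
\begin{equation}\label{eq:gram}
P=\sum_{V_{pq}\ne0}k_{pq}\|\Pi_{pq}v\|^2+k_0t^2\|y\|^2+2k_1\ip{ty}{\Phi^\top v}+k_2\|\Phi^\top v\|^2 .
\end{equation}
By adding a multiple of $\Delta$ to the Gram matrix, we arrange that $\min\{k_{12},k_{20}\}=0$. After tensoring with the sign if necessary, $k_{20}=0\le k_{12}$.

Let $V_{pq}$ be any other nonzero summand. By Lemmas~\ref{lem:easy}(i) and~\ref{lem:hard}, $V_{20}\oplus V_{pq}$ contains a product vector. This vector does not lie in $V_{20}$, by Lemma~\ref{lem:null}. Evaluating $P$ there gives $k_{pq}\ge0$.

Finally, take $u,y,\beta$ from Lemma~\ref{lem:easy}(ii). For every $t\in\R$,
\[
0\le P(u+t\1,y)=(k_0t^2+2k_1t\beta+k_2\beta^2)\|y\|^2 .
\]
As $\beta\ne0$, the matrix $\bigl(\begin{smallmatrix}k_0&k_1\\k_1&k_2\end{smallmatrix}\bigr)$ is positive semi-definite. Hence \eqref{eq:gram} is SOS.
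\end{proof}

\begin{remark}
For $m\geq 3$, the standard representation $H=S^{(m-1,1)}$ thus has the SOS property exactly when $m=3$ or $m$ is even. The representation $\R^m=H\oplus\R\1$ fails for all $m\ge3$, by Theorem~\ref{thm:explicit}. So the property is not preserved by direct sums, even of non-isomorphic irreducible representations.
\end{remark}

\section{Extension to General Representations}

Let $\lambda$ have at least two corners, and choose two consecutive ones. Let $\mu$ consist of the boxes weakly north-west of at least one of the other corners. Then $\mu$ is a union of some top rows and some left columns of $\lambda$. So $\lambda\setminus\mu$ is a translate of a diagram $\theta$ with two corners. We call $\theta$ a \textbf{two-corner piece} of $\lambda$. Counterexamples lift from $\theta$ to $\lambda$.

\begin{Thm}\label{thm:lift}
Let $\theta$ be a two-corner piece of $\lambda$, and let $n\ge1$. If $(S^\theta)^n$ does not have the SOS property for $S_{|\theta|}$, then $(S^\lambda)^n$ does not have it for $S_m$.
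\end{Thm}

\begin{proof}
Let $I_0$ consist of the last $|\theta|$ indices. For $i\in I_0$, put $J_i'=\sum_{j\in I_0\setminus\{i\}}(ij)$. For a standard tableau $U$ of a subdiagram of $\lambda$, let $Y_U$ be the span of the $e_T$ with $T$ extending $U$.

If $U$ has shape $\mu$, then $Y_U\cong S^\theta$ under $\Sym(I_0)$, by (R2). The contents in $\lambda\setminus\mu$ exceed those in $\theta$ by a constant $h$, so $J_m=J'_m+h$ on $Y_U$. Conjugating by $\Sym(I_0)$ gives
\begin{equation}\label{eq:shift}
J_i=J_i'+h\quad\text{on }Y_U,\qquad i\in I_0 .
\end{equation}

Let $P'$ be a jointly symmetric PSD form on $\R^{I_0}\times(S^\theta)^n$ which is not SOS. The SOS cone is closed, so we may assume that $P'$ is positive definite. We claim that
\begin{equation}\label{eq:poly}
P'(x,y)=\sum_{i}x_i^2\ip y{g(J_i')y}+\sum_{i\ne j}x_ix_j\ip y{f(J_i',J_j',(ij))y},
\end{equation}
where $f,g$ are noncommutative polynomials with $n\times n$ matrix coefficients. Indeed, the restriction of $S^\theta$ to the stabilizer of $m$ is multiplicity-free, and its constituents are the eigenspaces of $J'_m$. Under the subgroup fixing both $m-1$ and $m$, the joint eigenspaces of $J'_m$ and $J'_{m-1}-(m-1,m)$ are irreducible. Two of them are isomorphic only if they differ by exchanging the positions of $m-1$ and $m$. In that case, by (R2), the transposition $(m-1,m)$ followed by a projection is an isomorphism between them. So the listed operators generate the two commutants, and \eqref{eq:poly} follows by invariance.

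Define a jointly symmetric form $P$ on $\R^m\times(S^\lambda)^n$ by \eqref{eq:poly}, with sums over $[m]$ and with $J_i-h$ in place of $J_i'$. Write $P=\ip y{F(x)y}$ with $F(x)$ symmetric. Let $E_i$ be the projection onto the sum of the eigenspaces of $J_i$ for the corners that were not chosen, and put
\[
Z(x,y)=\sum_ix_i^2\|E_iy\|^2 .
\]
For $U$ of shape $\mu$, equation \eqref{eq:shift} shows that $P=P'$ and $Z=0$ on $\R^{I_0}\times Y_U^n$. So $P+NZ$ is not SOS for any $N$. By compactness, it remains to show that $P(x,y)>0$ when $Z(x,y)=0$ and $x,y\ne0$.

By symmetry, we may assume that the support $I$ of $x$ is a final segment. By Lemma~\ref{lem:support}, $y$ lies in the orthogonal sum of the spaces $Y_{U'}^n$, where $U'$ has $m-|I|$ boxes and its shape contains $\mu$. In particular, $I\subseteq I_0$. The operator $F(x)$ is built from $\Sym(I)$ and the $X_k$ with $k\in I$. By (R2), it preserves each $Y_{U'}^n$, and its matrix there depends only on the shape of $U'$. Among the tableaux of this shape, one extends a tableau $U$ of shape $\mu$. For that one, $Y_{U'}\subseteq Y_U$, and $F(x)$ is positive definite on $Y_U^n$. Hence $F(x)$ is positive definite on all these spaces, and $P(x,y)>0$.
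\end{proof}

\begin{Thm}\label{thm:main}
Let $m\ge2$, and let $Y$ be a finite-dimensional real representation of $S_m$. The following are equivalent.
\begin{enumerate}
\item $Y^n$ has the SOS property for every $n\ge1$.
\item $Y^n$ has the SOS property for some $n\ge2$.
\item Every irreducible constituent of $Y$ has a rectangular Young diagram.
\end{enumerate}
\end{Thm}

\begin{proof}
Theorem~\ref{thm:sum} shows that 3 implies 1, and 1 clearly implies 2. If $Y$ contains $S^\lambda$ with $\lambda$ not a rectangle, then $Y^n$ contains $(S^\lambda)^2$ for $n\ge2$. This subrepresentation does not have the SOS property, by Theorems~\ref{thm:two} and~\ref{thm:lift}. So 2 implies 3.
\end{proof}

\begin{Cor}\label{cor:nec}
Suppose that $Y$ has the SOS property. Then each non-rectangular constituent $S^\lambda$ of $Y$ has multiplicity one, and each two-corner piece of $\lambda$ is in the list of Theorem~\ref{thm:one}. In particular, no two consecutive nonempty rows of $\lambda$ differ in length by an odd number greater than one.
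\end{Cor}

\begin{proof}
Combine Theorem~\ref{thm:lift} with Theorems~\ref{thm:two} and~\ref{thm:one}. A nonzero difference between consecutive nonempty rows is the parameter $b$ of a two-corner piece.
\end{proof}

\section{Concluding Remarks}

We have examined what remains of the SOS theorem of \cite{QCX26} when permutations act on both sets of variables.

\begin{itemize}
\item The theorem extends to all sums of Specht modules with rectangular diagrams (Theorem~\ref{thm:sum}).
\item It fails for two copies of every other Specht module (Theorem~\ref{thm:main}).
\item For one copy of a Specht module with two corners, it holds in exactly four families (Theorem~\ref{thm:one}). So the hypothesis $n\ge2$ in Theorem~\ref{thm:main} cannot be dropped.
\item It fails for simultaneous permutations of $x,y\in\R^m$ whenever $m\ge3$ (Theorem~\ref{thm:explicit}).
\end{itemize}

\noindent\textbf{Open problems.}
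\begin{enumerate}
\item Does any single Specht module with three or more corners have the SOS property? Corollary~\ref{cor:nec} does not decide this. The first open case is $(3,2,1)$.
\item Which reducible representations with a non-rectangular constituent have the SOS property?
\end{enumerate}

\end{document}
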